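\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\DontPrintSemicolon
\setlist{leftmargin=*}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Ro}{R^*_{\mathrm{obl}}}
\newcommand{\Mon}{\textsc{Monitor}}

\title{On the Price of Nonstationarity in Satisficing Regret Minimization:\\ A Complete Classification of Finite Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, the minimax regret of every finite piecewise-stationary satisficing problem with noisy feedback. Each of finitely many regimes specifies which arms are acceptable and what each arm reveals, and the environment chooses $L$ stationary segments in response to the history. Unless some arm is acceptable in all regimes, the optimal regret over $T$ rounds is
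\[
\Theta\Bigl(L\,\bigl(\log^{(d)}(T/L)\bigr)^{1/k}\Bigr)\qquad\text{for all } d+2\le L\le T,
\]
where $\log^{(d)}$ is the $d$-fold logarithm and the integers $d\ge0$ and $k\ge1$ are given by a finite recursion. Every pair $(d,k)$ occurs. The logarithmic rate of threshold satisficing and the $\sqrt{LT}$ rate of switching bandits are two entries of this list. When change points are fixed in advance, the classification remains exact for all rates that are at least logarithmic, and every listed rate still occurs. We also show that, in an unstructured $K$-armed bandit, avoiding the worst $b$ arms costs order $(T/L)^{1/\lceil K/b\rceil}$ per segment.
\end{abstract}

\section{Introduction}
A satisficing decision maker asks only for an action that is good enough \citep{simon}. In bandit problems this goal is much cheaper than optimization. If some arm has mean above a known threshold, the cumulative shortfall from that threshold can be kept bounded over any horizon \citep{michel,feng}. \citet{zzx} recently showed that this guarantee is fragile. When the horizon $T$ consists of $L\ge2$ stationary segments with unknown endpoints, they prove a lower bound of order $L\log(T/L)$ and an upper bound of order $L\log T$.

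Their result concerns one notion of ``good enough'' and one kind of feedback. An operator may instead accept any arm within a tolerance of the best, or any arm outside the bottom of the ranking. The regimes that a market or a network can enter may be known beforehand. A pull may reveal more, or less, than the reward of the chosen arm. These choices matter: if only optimal arms are acceptable, a bounded number of changes can already cost $\sqrt T$ \citep{gm}. This raises a general question.
\begin{center}
\emph{Which regret rates can nonstationarity force on a satisficing problem,\\ and what feature of the problem selects the rate?}
\end{center}
The two known rates suggest a dichotomy. A change should cost $\log T$ if it shows in the arms being played, and $\sqrt T$ if it can hide from them.

\subsection{Our Contributions}
We answer the question for all finite problems with noisy feedback. The suggested dichotomy turns out to be a small part of a doubly infinite hierarchy.
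\begin{itemize}
\item In Sections~\ref{sec:framework} and~\ref{sec:main}, we assign a combinatorial \emph{index} $(d,k)$ to every problem in which no arm is always acceptable. We prove that the minimax regret is of order $L(\log^{(d)}(T/L))^{1/k}$. With $n=T/L$, the complete list of costs per segment is
\[
n,\ n^{1/2},\ n^{1/3},\ \dots,\quad \log n,\ (\log n)^{1/2},\ (\log n)^{1/3},\ \dots,\quad \log\log n,\ (\log\log n)^{1/2},\ \dots
\]
The bounds match without logarithmic slack. The satisficing criterion is arbitrary.

\item The full classification allows change points to depend on the history. For change points fixed in advance, as in \citet{zzx}, we obtain the same rate whenever it is at least logarithmic, for all $L\ge2$. We also show that their conclusion about horizon dependence is universal: with $K$ arms and $K+1$ segments, regret grows with $T$ unless one arm is acceptable in every regime.

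\item In Section~\ref{sec:examples}, we show that every rate in the list occurs, even with fixed change points. Threshold satisficing produces exactly the indices $(d,1)$ with $d\ge1$. Ordinary dynamic regret produces these and the indices $(d,2)$; for instance, a three-armed Gaussian bandit can have minimax dynamic regret of order $L\sqrt{\log(T/L)}$. We then solve an infinite, unstructured problem, satisficing by rank, including its dependence on the gap.
\end{itemize}

\subsection{Related Work}
\noindent\textbf{Satisficing Bandits.}
The closest work is \citet{zzx}. Their two-regime hard family has index $(1,1)$, so our results recover the dependence of their lower bound on $T$ and $L$. Their bounds are also explicit in the gaps, whereas our general constants depend on the problem. Bounded regret in stationary problems is studied by \citet{bpr}, \citet{lm}, \citet{michel} and \citet{feng}. Criteria based on a tolerance or a quantile appear in \citet{merlis} and \citet{ck}.

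\smallskip\noindent\textbf{Nonstationary Bandits and Change Detection.}
The $\sqrt{LT}$ lower bound comes from changing an arm that the learner rarely pulls \citep{gm,wei}. Our polynomial lower bounds iterate that idea, and we concatenate hard blocks as in \citet{wei} and \citet{zzx}. \citet{hong} study switching among finitely many latent regimes, and \citet{gafni} study the cost of tracking a mean under multiple change points. We borrow repeated one-sided tests from \citet{page} and \citet{lorden}, and the change of measure on a short window from \citet{lai}. History-dependent change points are in the spirit of Lorden's worst-case delay. Controlled sensing \citep[e.g.,][]{gopalan} chooses arms to detect a single change quickly. Our sublogarithmic rates come from an effect that is absent there: a second change can occur while the first is being confirmed.

\smallskip\noindent\textbf{General Characterizations.}
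Finite partial monitoring games have four minimax rates \citep{bartok,ls}, and we seek the analogous list for change points. The decision-estimation coefficient gives general bounds for stationary problems \citep{fkqr,fgh} and for constrained adversaries \citep{cr}. Those bounds leave logarithmic and estimation factors open, so they do not separate the rates with $d\ge1$.

\subsection{Notation}
Let $[K]=\{1,\dots,K\}$ and $C^c=[K]\setminus C$. For $x\ge1$, set $\log^{(0)}x=x$ and $\log^{(d)}x=\max\{1,\log\log^{(d-1)}x\}$. Let $\exp^{(d)}$ be the $d$-fold exponential, and write
\[
\rho_{d,k}(x)=\bigl(\log^{(d)}x\bigr)^{1/k},\qquad F_{d,k}(x)=\exp^{(d)}(x^k).
\]
Thus $\rho_{d,k}(F_{d,k}(x))=x$ for $x\ge1$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the problem, but never on $T$ or $L$.

\section{Problem Formulation}
A \emph{problem} has $K$ arms and a finite set $\Theta$ of regimes. For each regime $\theta$ and arm $a$, it specifies an observation law $P_\theta(a)$ and a cost $c_\theta(a)\ge0$. The satisficing arms of $\theta$ form the set $G_\theta=\{a:c_\theta(a)=0\}$. The learner knows the problem, $T$ and $L$.

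Before round $t$, the environment selects a regime $\theta_t$ using past actions, past observations and its own randomness. Any regime may follow any other, but $\theta_1,\dots,\theta_T$ must consist of at most $L$ constant segments. The learner pulls $a_t$ and receives a fresh observation from $P_{\theta_t}(a_t)$. It sees neither $\theta_t$ nor the cost. The minimax regret is
\[
R^*(T,L)=\inf_{\text{policies}}\ \sup_{\text{environments}}\ \E\Bigl[\sum_{t=1}^T c_{\theta_t}(a_t)\Bigr].
\]
An environment is \emph{oblivious} if its regime sequence is deterministic. Restricting the supremum to such environments defines $\Ro(T,L)\le R^*(T,L)$.

\begin{assumption}[Noisy Feedback]\label{ass:noise}
For each arm, the laws $P_\theta(a)$ are mutually absolutely continuous, and
\[
\kappa:=\max_{\theta,\phi,a}\int\Bigl(\frac{dP_\phi(a)}{dP_\theta(a)}\Bigr)^2dP_\theta(a)<\infty .
\]
\end{assumption}
Assumption~\ref{ass:noise} is in force throughout. It holds for a \emph{Gaussian bandit}, where $P_\theta(a)=\mathcal N(\mu_\theta(a),1)$. There, \emph{threshold satisficing} has $c_\theta(a)=(S-\mu_\theta(a))_+$ with every $G_\theta$ nonempty, and \emph{dynamic regret} has $c_\theta(a)=\max_{a'}\mu_\theta(a')-\mu_\theta(a)$.

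A pull with $a_t\notin G_{\theta_t}$ is a \emph{miss}. Since the problem is finite, regret and the expected number of misses agree up to constants, so we work with misses. If some arm belongs to every $G_\theta$, then $R^*=0$. Otherwise we call the problem \emph{nontrivial}.

\section{A Certificate-Based Framework for Nonstationary Problems}\label{sec:framework}
Let $D(\theta,\phi)=\{a:P_\theta(a)\ne P_\phi(a)\}$ be the set of arms that distinguish two regimes. Write $\phi\equiv_C\theta$ if $C\cap D(\theta,\phi)=\emptyset$.

We now define sets $A_{d,k}(\theta,B)\subseteq B$ with the following meaning, which Lemmas~\ref{lem:count} and~\ref{lem:monitor} make precise. Suppose that the regime is $\theta$, that the learner is confined to $B$, and that it can afford about $r$ misses per segment. Then $A_{d,k}(\theta,B)$ consists of the arms it can pull about $F_{d,k}(r)$ times.

\subsection{Hidden Changes: Each Layer Adds a Power}
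Any arm can be pulled $r$ times. These rare pulls can certify that some other arms are still satisficing, and those arms can be pulled $r$ times between consecutive certificates. They may in turn certify further arms. Accordingly, set $A_{0,1}(\theta,B)=B$ and
\begin{equation}\label{eq:level0}
A_{0,k+1}(\theta,B)=\bigl\{a\in C:\ a\in G_\phi\text{ for all }\phi\equiv_C\theta\bigr\},\qquad\text{where }C=A_{0,k}(\theta,B).
\end{equation}

\subsection{Visible Changes: Each Layer Adds an Exponential}
To stay on a set $C$ for $n$ rounds without a false alarm, the learner needs about $\log n$ informative pulls before it accepts a change from $\theta$ to $\phi$. These pulls should lie in $C$, since the regime may still be $\theta$. They should also be affordable under $\phi$, even though $\phi$ may change again. This is a problem of the original type, with $\log n$ in place of $n$.

\begin{definition}\label{def:closed}
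Let $d,k\ge1$. A set $C\subseteq[K]$ is \emph{$(d,k)$-closed at $\theta$} if every $\phi\in\Theta$ satisfies one of
\[
\text{\rm(C1)}\ \ \phi\equiv_C\theta\ \text{ and }\ C\subseteq G_\phi,
\qquad\qquad
\text{\rm(C2)}\ \ A_{d-1,k}(\phi,C)\cap D(\theta,\phi)\ne\emptyset .
\]
The set $A_{d,k}(\theta,B)$ is the union of all subsets of $B$ that are $(d,k)$-closed at $\theta$.
\end{definition}

\begin{lemma}\label{lem:sets}
\begin{enumerate}[label=\rm(\alph*)]
\item $A_{d,k}(\theta,B)$ increases with $B$ and decreases with $k$. For $d\ge1$ it is $(d,k)$-closed at $\theta$.
\item $A_{d,K+1}(\theta,B)=A_{d+1,1}(\theta,B)$.
\item In a nontrivial problem, $A_{K,1}(\theta,[K])=\emptyset$ for some $\theta$.
\end{enumerate}
\end{lemma}

\noindent\textbf{The Index.}
The \emph{index} of a nontrivial problem is the lexicographically largest pair $(d,k)$, with $d\ge0$ and $k\in[K]$, such that
\[
A_{d,k}(\theta,[K])\ne\emptyset\quad\text{for every }\theta\in\Theta .
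\]
By Lemma~\ref{lem:sets}, the index exists, $d\le K-1$, and $A_{d,k+1}(\theta,[K])=\emptyset$ for some $\theta$. It depends only on the sets $G_\theta$ and $D(\theta,\phi)$.

\section{Regret Guarantees for Finite Nonstationary Problems}\label{sec:main}
All problems in this section are nontrivial.

\subsection{Lower Bounds}
\begin{theorem}\label{thm:lower}
If the index is $(d,k)$ and $d+2\le L\le T$, then $R^*(T,L)\gtrsim L\,\rho_{d,k}(T/L)$.
\end{theorem}
The hard environment makes nested changes, each placed inside the period in which the learner is confirming the previous one. It measures that period by counting pulls of a suitable set of arms, which is its only use of the history. In the following cases, counting rounds is enough.

\begin{theorem}\label{thm:obl}
\begin{enumerate}[label=\rm(\alph*)]
\item If $A_{1,2}(\theta,[K])=\emptyset$ for some $\theta$, then $\Ro(T,L)\gtrsim L\,\rho_{1,1}(T/L)$ for $2\le L\le T$.
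\item Let $d\ge0$ and $k\ge1$. Suppose that some regimes $\theta_0,\dots,\theta_d$ satisfy
\[
A_{0,k+1}\bigl(\theta_0,\ [K]\cap G_{\theta_1}\cap\dots\cap G_{\theta_d}\bigr)=\emptyset .
\]
Then $\Ro(T,L)\gtrsim L\,\rho_{d,k}(T/L)$ for $d+2\le L\le T$.
\end{enumerate}
\end{theorem}
The proofs are in Sections~\ref{sec:pf-lower} and~\ref{sec:pf-obl}.

\subsection{Upper Bounds}
Our policy follows the recursion of Section~\ref{sec:framework}. It has two building blocks.

\smallskip\noindent\textbf{One-Sided Tests.}
For $a\in D(\theta,\phi)$, fix an event $W$ that is more likely under $P_\phi(a)$ than under $P_\theta(a)$. Give an observation $o$ the score $\mathbf 1\{o\in W\}$ minus the average of these two probabilities. The \emph{test} $(\theta,\phi,a)$ adds one score per step and \emph{dies} at the first step at which the sum is nonpositive. Scores have negative mean under $\theta$ and positive mean under $\phi$. Hoeffding's inequality applies in the first case. In the second, a random walk with positive drift stays positive forever with positive probability. Hence there are $\eta,p>0$ such that every test satisfies
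\begin{equation}\label{eq:test}
\P_\theta(\text{alive after $m$ steps})\le e^{-2\eta m},\qquad \P_\phi(\text{never dies})\ge p .
\end{equation}
Here and below, $\P_\theta$ refers to the environment that always plays $\theta$.

\smallskip\noindent\textbf{Monitors.}
Fix $k$ and an integer $r$, and put $w_0=r^k$ and $w_d=\lfloor\exp(\eta w_{d-1})\rfloor$. The routine $\Mon_d(\theta,B)$ in Algorithm~\ref{alg} is defined when $A_{d,k}(\theta,B)\neq\emptyset$, and it pulls only arms in $B$. A \emph{tick} pulls each arm of $A_{d,k}(\theta,B)$ once and passes the observations to the immediate caller. A monitor never uses the observations from its own ticks. A run ends after $w_d$ ticks, or earlier if it \emph{rejects}. The constants $\beta$ and $r_0$ are fixed in Lemma~\ref{lem:monitor}.

\begin{algorithm}[ht]
\caption{$\Mon_d(\theta,B)$}\label{alg}
\eIf{$d=0$}{
 Let $B_j=A_{0,j}(\theta,B)$ for $j\in[k]$.\;
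 For each $j$, divide the executions of check $j$ below into consecutive \emph{groups} of $r$. \textbf{Reject} as soon as any group has used $\beta r$ test steps.\;
 \For{$s=0,1,\dots,r^k-1$}{
  \For{$j=1,\dots,k$ such that $r^{k-j}$ divides $s$}{
   \emph{Check $j$:} for each $\phi\not\equiv_{B_j}\theta$, pull a fixed arm $a\in B_j\cap D(\theta,\phi)$ until a new test $(\theta,\phi,a)$ dies.\;}
  \textbf{Tick.}\;}
}{
 Let $C=A_{d,k}(\theta,B)$.\;
 \For{$s=1,\dots,w_d$}{
  \For{each $\phi\not\equiv_C\theta$}{
   \emph{Challenge by $\phi$:} fix $a\in A_{d-1,k}(\phi,C)\cap D(\theta,\phi)$, which exists by (C2).\;
   Run $\Mon_{d-1}(\phi,C)$, feed its tick observations of $a$ to a new test $(\theta,\phi,a)$, and interrupt it if the test dies.\;
   \textbf{Reject} if it completes $w_{d-1}$ ticks and the test is still alive.\;}
  \textbf{Tick.}\;}
}
\end{algorithm}

For a problem of index $(d,k)$, let $r$ be the least integer with $r\ge r_0$ and $w_d\ge\lceil T/L\rceil$. The policy \textsc{Nested-Sat} cycles through $\theta\in\Theta$ and runs $\Mon_d(\theta,[K])$ to its end each time.

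\begin{theorem}\label{thm:upper}
If the index is $(d,k)$ and $1\le L\le T$, then \textsc{Nested-Sat} has regret $\lesssim L\,\rho_{d,k}(T/L)$ in every environment with at most $L$ segments.
\end{theorem}
The proof is in Section~\ref{sec:pf-upper}. Together, the three theorems give our main result.

\begin{corollary}[Classification]\label{cor}
Consider a nontrivial problem with index $(d,k)$.
\begin{enumerate}[label=\rm(\alph*)]
\item For $d+2\le L\le T$, we have $R^*(T,L)\asymp L\bigl(\log^{(d)}(T/L)\bigr)^{1/k}$.
\item If $d=0$ or $(d,k)=(1,1)$, then both $R^*$ and $\Ro$ have this order for all $2\le L\le T$. For every other index, both are $\lesssim L\,\rho_{1,2}(T/L)$.
\item For $K+1\le L\le T$, we have $\Ro(T,L)\gtrsim L\log^{(K-1)}(T/L)$.
\end{enumerate}
\end{corollary}
For part (c), choose for each arm a regime in which it is not satisficing, and apply Theorem~\ref{thm:obl}(b) to these $K$ regimes with $k=1$.

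\section{Which Rates Arise for Common Satisficing Criteria}\label{sec:examples}
No entry can be removed from the classification, and familiar criteria already produce infinitely many of them.

\begin{theorem}\label{thm:examples}
\begin{enumerate}[label=\rm(\alph*)]
\item Every pair with $d\ge0$ and $k\ge1$ is the index of a Gaussian bandit with $d+k$ arms, $d+k$ regimes and suitable costs.
\item For threshold satisficing in Gaussian bandits, the indices that occur are exactly $(d,1)$ with $d\ge1$.
\item For dynamic regret in Gaussian bandits, they are exactly $(d,1)$ with $d\ge1$ and $(d,2)$ with $d\ge0$.
\item Suppose that, in a nontrivial problem, every arm distinguishes every two regimes. Then the index is $(d,1)$, where $d+1$ is the least number of regimes with no common satisficing arm.
\end{enumerate}
In {\rm(d)}, and in the examples constructed for {\rm(a)--(c)}, $\Ro\asymp R^*$ for $d+2\le L\le T$.
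\end{theorem}

\noindent\textbf{A Three-Armed Example.}
Consider dynamic regret with the mean vectors
\[
\mu_1=\tfrac13(0,1,1),\qquad \mu_2=\tfrac13(2,1,2),\qquad \mu_3=\tfrac13(3,3,0).
\]
Its sets $G_\theta$ and $D(\theta,\phi)$ are those of the construction for $(d,k)=(1,2)$ in Section~\ref{sec:pf-examples}, so its cost per segment is $\sqrt{\log n}$ with $n=T/L$. Informally, after a change from $\mu_3$ to $\mu_1$, the learner must confirm it for about $\log n$ rounds without using arm~3. Arm~2 does this at no cost. However, arm~2 cannot see a further change to $\mu_2$, which makes it suboptimal. The learner therefore faces the classical square-root trade-off on a horizon of length $\log n$.

\smallskip\noindent\textbf{Satisficing by Rank.}
The exponents $1/k$ also appear without any known structure among the means. Fix $1\le b<K$ and $0<\Delta\le1/(2K)$. Let the regimes be all $\mu\in[0,1]^K$ whose $b$-th and $(b+1)$-th smallest coordinates differ by at least $\Delta$. Feedback is that of a Gaussian bandit. A pull costs $1$ if the arm is among the worst $b$, and $0$ otherwise.

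\begin{theorem}\label{thm:rank}
Suppose $L\ge2$ and $\Delta^2T\ge3KL$. With constants depending only on $K$,
\[
\Ro(T,L)\asymp R^*(T,L)\asymp\frac{L}{\Delta^2}\Bigl(\frac{\Delta^2T}{L}\Bigr)^{1/\lceil K/b\rceil}.
\]
\end{theorem}
Thus avoiding the bottom half has the same exponent $1/2$ as tracking the best arm. Avoiding the bottom third has exponent $1/3$, and avoiding only the worst arm has exponent $1/K$.

\section{Proofs}
We repeatedly use the following change of measure. Suppose that an event $V$ is decided at a bounded stopping time, by which at most $m$ observations have been received whose laws differ between $\P$ and $\P'$. The stopping time may fall after an arm is chosen and before its observation arrives. Then
\begin{equation}\label{eq:com}
\P'(V)\le\sqrt{\kappa^m\,\P(V)} .
\end{equation}
Indeed, let $Z_t$ be the likelihood ratio and let $m_t$ count such observations so far. Then $Z_t^2\kappa^{-m_t}$ is a $\P$-supermartingale, and \eqref{eq:com} follows from the Cauchy--Schwarz inequality. We also use
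\begin{equation}\label{eq:F}
\lambda F_{d,k}(x)\le F_{d,k}(\lambda x)\qquad(\lambda,x\ge1).
\end{equation}
This is clear for $d=0$, and follows for larger $d$ by induction, since $y^\lambda\ge\lambda y$ for $y\ge e$.

\subsection{Proof of Lemma~\ref{lem:sets}}
(a) Enlarging $C$ leaves fewer regimes $\phi\equiv_C\theta$, so the map $C\mapsto A_{0,2}(\theta,C)\subseteq C$ is monotone. The sets $A_{0,k}(\theta,B)$ are its iterates, which proves (a) for $d=0$. For $d\ge1$, monotonicity in $B$ is immediate, and monotonicity in $k$ follows from (C2) by induction on $d$. Finally, consider a union of closed sets and a regime $\phi$. If $\phi$ satisfies (C2) for one member, it does so for the union. Otherwise it satisfies (C1) for all members, and hence for the union.

(b) A set is $(1,1)$-closed at $\theta$ exactly when it is a fixed point of $C\mapsto A_{0,2}(\theta,C)$. After $K$ iterations from $B$, this monotone shrinking map has reached its largest fixed point inside $B$. Thus $A_{0,K+1}=A_{1,1}$. Definition~\ref{def:closed} builds each level from the previous one by the same rule, so the identity extends to all $d$.

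(c) Call $B$ \emph{$d$-viable} if $A_{d,1}(\phi,B)\ne\emptyset$ for all $\phi$. We show by induction that such a set has $|B|\ge d+1$, which implies (c). The case $d=0$ is clear. For $d\ge1$, choose $a\in B$ and a regime $\theta$ with $a\notin G_\theta$, and let $C=A_{d,1}(\theta,B)\ne\emptyset$. The regime $\phi=\theta$ must satisfy (C1), so $a\notin C$.

It remains to check that $C$ is $(d-1)$-viable. If $\phi\not\equiv_C\theta$, then (C2) gives $A_{d-1,1}(\phi,C)\ne\emptyset$. If $\phi\equiv_C\theta$, then $C$ is also closed at $\phi$, because closedness depends on $\theta$ only through its laws on $C$. By (a) and (b), $A_{d-1,1}(\phi,C)\supseteq A_{d,1}(\phi,C)=C$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf-lower}
A \emph{procedure on $B$} is a randomized policy that pulls only arms in $B$ and stops at a bounded time of its choice, possibly time zero. It is \emph{$(R,\ell)$-safe} if it makes at most $R$ expected misses in every environment with at most $\ell$ segments. It is \emph{obliviously} $(R,\ell)$-safe if this holds for oblivious environments. Let $N(E)$ be its total number of pulls of arms in $E$.

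\smallskip\noindent\textbf{Splice in One Change.}
The next lemma spends one change point to confine a procedure to a smaller set of arms.

\begin{lemma}\label{lem:splice}
Fix a procedure $\pi$, a regime $\theta$, sets $C,E\subseteq[K]$, and integers $v\ge0$ and $m,J\ge1$. There is a procedure $\pi'$ on $C$ with the following properties.
\begin{enumerate}[label=\rm(\alph*)]
\item If $\pi$ is $(R,\ell)$-safe with $\ell\ge2$, then $\pi'$ is $(R,\ell-1)$-safe. If $E=[K]$, the same implication holds for oblivious safety.
\item Let $\phi$ satisfy $C\cap D(\theta,\phi)\subseteq E$. Put $\chi=1$ if $\phi\equiv_C\theta$, and $\chi=\kappa^m$ otherwise. Then
\[
\P^\pi_\theta\bigl(N(C^c)\le v,\ N(E)\ge Jm\bigr)\le\P^{\pi'}_\phi\bigl(N(E)\ge m\bigr)+\sqrt{\chi(v+1)/J}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The procedure $\pi'$ draws $i$ uniformly from $\{0,\dots,J-1\}$. It privately simulates $\pi$ under $\theta$ through the $(im)$-th pull of $E$; nothing is simulated if $i=0$. Let $H$ be the event that the simulation reaches this point with at most $v$ pulls outside $C$. Off $H$, the procedure stops immediately. On $H$, it continues $\pi$ with real pulls. It stops after $m$ real pulls of $E$, or earlier if $\pi$ stops or asks for an arm outside $C$.

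(a) Given an environment for $\pi'$, build one for $\pi$ as follows. Draw $i$, play $\theta$ through the $(im)$-th pull of $E$, and then apply the given environment to the subsequent history. This adds at most one segment. In the natural coupling, every miss of $\pi'$ is a miss of $\pi$. If $E=[K]$, the new change point is deterministic given $i$, and we average over $i$.

(b) The probability of $H$ does not depend on the real environment, and it is at least the left-hand side. Let $V$ be the event that $H$ holds but $\pi'$ makes fewer than $m$ real pulls of $E$.

Under $\theta$, we can realize all $J$ choices of $i$ on a single run of $\pi$. Suppose that $i<i'$ both lead to $V$. Since the $(i'm)$-th pull of $E$ takes place, the failure at $i$ is caused by a pull outside $C$. That pull comes after the $(im)$-th pull of $E$ and no later than the $((i+1)m)$-th. So the number of simulated pulls outside $C$ strictly increases along the indices leading to $V$. This number lies in $\{0,\dots,v\}$, and hence $\P^{\pi'}_\theta(V)\le(v+1)/J$. By \eqref{eq:com}, $\P^{\pi'}_\phi(V)\le\sqrt{\chi(v+1)/J}$.
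\end{proof}

\noindent\textbf{Bound the Pulls Outside $A_{d,k+1}$.}
\begin{lemma}\label{lem:count}
For all $d\ge0$, $k\ge1$ and $\varepsilon\in(0,1)$, there is $M\ge1$ with the following property. For all $R\ge1$, $\theta$ and $B$, every $(R,d+2)$-safe procedure on $B$ satisfies
\[
\P_\theta\Bigl(N\bigl(B\setminus A_{d,k+1}(\theta,B)\bigr)>F_{d,k}(MR)\Bigr)\le\varepsilon .
\]
\end{lemma}
\begin{proof}
We use induction on $d$. Fix $\delta\in(0,1)$ and $C\subseteq B$, and consider two kinds of subsets $E\subseteq C$.
\begin{itemize}
\item \emph{Hidden kind:} $E=C\setminus G_\phi$ for some $\phi\equiv_C\theta$. Put $m=\lfloor2R/\delta\rfloor+1$.
\item \emph{Visible kind} (only for $d\ge1$): $E=C\cap D(\theta,\phi)$ for some $\phi$, and $E$ is disjoint from $A_{d-1,k+1}(\phi,C)$. Put $m=\lfloor F_{d-1,k}(M'R)\rfloor+1$, where $M'$ is the constant for $(d-1,k,\delta/2)$.
\end{itemize}
For an integer $v\ge0$, apply Lemma~\ref{lem:splice} with $J=\lceil4\chi(v+1)/\delta^2\rceil$. The resulting $\pi'$ is an $(R,d+1)$-safe procedure on $C$, and $\P_\phi^{\pi'}(N(E)\ge m)\le\delta/2$. For the hidden kind this is Markov's inequality, since each pull of $E$ is a miss under $\phi$. For the visible kind it is the induction hypothesis. With $f=5\chi m/\delta^2$ we have $Jm\le(v+1)f$, so
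\begin{equation}\label{eq:peel}
\P_\theta\bigl(N(C^c)\le v,\ N(E)\ge(v+1)f\bigr)\le\delta .
\end{equation}
For the hidden kind, $f\le15R/\delta^3$. If $d\ge1$, then $\log(1+f)\lesssim F_{d-1,k}(M'R)$ for both kinds, with a constant depending on $\delta$. From now on, $f$ denotes the larger of the applicable values.

We start from $C=B$, where $N(C^c)=0$, and remove sets repeatedly. By \eqref{eq:peel}, removing $g$ sets of these kinds from $C$ multiplies our bound on $N(C^c)+1$ by at most $1+gf$. It adds at most $g\delta$ to the failure probability.

Let $d=0$. By \eqref{eq:level0}, we reach $A_{0,k+1}(\theta,B)$ in $k$ stages, each removing at most $|\Theta|$ sets of the hidden kind. Take $\delta=\varepsilon/(k|\Theta|)$. The final bound is $(1+|\Theta|f)^k\le(MR)^k$ for a suitable $M$.

Let $d\ge1$. If the current set $C$ is not $(d,k+1)$-closed at $\theta$, some $\phi$ violates both (C1) and (C2). It supplies a nonempty set of the hidden kind if $\phi\equiv_C\theta$, and of the visible kind otherwise. Remove that set. After at most $K$ removals we reach a closed set, which is contained in $A_{d,k+1}(\theta,B)$. Take $\delta=\varepsilon/K$. By \eqref{eq:F}, the final bound is $(1+f)^K\le\exp(F_{d-1,k}(MR))=F_{d,k}(MR)$ for a suitable $M$.
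\end{proof}

\noindent\textbf{Conclude for One Block.}
Choose $\theta$ with $A_{d,k+1}(\theta,[K])=\emptyset$. Consider any $n$-round policy, and let $R_0$ be its worst-case expected number of misses over environments with at most $d+2$ segments. Lemma~\ref{lem:count} with $R=\max\{1,R_0\}$ and $\varepsilon=1/2$ gives $n\le F_{d,k}(MR)$, and hence $R\ge\rho_{d,k}(n)/M$. By nontriviality, the first pull is a miss with probability at least $1/|\Theta|$ in some regime. Thus $R_0\ge R/|\Theta|\gtrsim\rho_{d,k}(n)$.

\smallskip\noindent\textbf{Concatenate Blocks.}
Put $\ell=d+2$, and use $\lfloor L/\ell\rfloor$ blocks of length $n=\lfloor T/\lfloor L/\ell\rfloor\rfloor\ge T/L$. Suppose that the environment has been chosen for the earlier blocks. Treating their history as internal randomness, the learner acts in the next block as an $n$-round policy. So some environment with at most $\ell$ segments causes $\gtrsim\rho_{d,k}(n)$ expected misses there. Extend the last regime over any remaining rounds, and sum over the blocks. \qed

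\medskip
The last step also preserves obliviousness. In the remaining lower bounds, it therefore suffices to treat one block of $n\ge T/L$ rounds.

\subsection{Proof of Theorem~\ref{thm:obl}}\label{sec:pf-obl}
\begin{lemma}\label{lem:blocks}
Let $\pi$ be an obliviously $(R,2)$-safe procedure on $B$, and let $q\ge1$ be an integer.
\begin{enumerate}[label=\rm(\alph*)]
\item If $A_{0,k+1}(\theta,B)=\emptyset$, then $\P_\theta(N([K])\ge q^k)\le k|\Theta|R/q$.
\item If $A_{1,2}(\theta,B)=\emptyset$, then $\P_\theta(N([K])\ge q^K)\le K\bigl(|\Theta|R/m+\sqrt{\kappa^mm/q}\bigr)$ for all $m\in[q]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a set $C$, a regime $\phi$ and an interval of rounds. Play $\theta$ before the interval and $\phi$ from its start onward. Count the pulls of $C\setminus A_{0,2}(\phi,C)$ in the interval that precede its first pull outside $C$. Then
\begin{equation}\label{eq:exit}
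\text{this count has expectation at most }|\Theta|R .
\end{equation}
Indeed, each counted arm is a miss under some $\psi\equiv_C\phi$, and replacing $\phi$ by $\psi$ does not change the law of the process before the pull outside $C$.

We next build a chain $B=C_0\supseteq\dots\supseteq C_s=\emptyset$. In a \emph{hidden step}, $C_{j+1}=A_{0,2}(\theta,C_j)$. In a \emph{visible step}, $C_{j+1}=C_j\setminus D(\theta,\phi)$ for some $\phi$ with $A_{0,2}(\phi,C_j)\cap D(\theta,\phi)=\emptyset$. For (a), use $s=k$ hidden steps. For (b), no nonempty subset of $B$ is $(1,2)$-closed at $\theta$, so one of the two steps shrinks it strictly. We can thus take $s=K$, padding with empty sets.

Divide the first $q^s$ rounds into nested blocks, those of depth $j$ having length $q^{s-j}$. Let $\varepsilon_j$ be the $\P_\theta$-probability that a uniformly random block of depth $j$ contains a pull outside $C_j$. Then $\varepsilon_0=0$ and $\varepsilon_s\ge\P_\theta(N([K])\ge q^s)$.

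Fix $j$ and put $E=C_j\setminus C_{j+1}$. For a block $I$ of depth $j+1$ with parent $I'$, let $H_I$ be the event that $I$ contains a pull of $E$ that is not preceded within $I'$ by a pull outside $C_j$. Then
\[
\varepsilon_{j+1}\le\varepsilon_j+\operatorname{avg}_I\P_\theta(H_I).
\]
In a hidden step, \eqref{eq:exit} for the interval $I'$ with $\phi=\theta$ bounds this average by $|\Theta|R/q$.

In a visible step, let $\P_I$ refer to the environment that switches from $\theta$ to $\phi$ at the start of $I$. The event $H_I$ is decided before any observation with a changed law arrives, so $\P_I(H_I)=\P_\theta(H_I)$. Let $Y_I$ count the pulls of $E$ from the start of $I$ until the end of $I'$ or the next pull outside $C_j$, whichever comes first. By \eqref{eq:exit}, $\P_I(Y_I\ge m)\le|\Theta|R/m$.

Now list the pulls of $E$ in $I'$ that precede its first pull outside $C_j$. If $H_I\cap\{Y_I<m\}$ occurs, then $I$ contains one of the last $m$ entries of this list. On any path, this happens for at most $m$ of the $q$ children of $I'$. Hence $\operatorname{avg}_I\P_\theta(H_I,\,Y_I<m)\le m/q$. By \eqref{eq:com} and Jensen's inequality,
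\[
\operatorname{avg}_I\P_\theta(H_I)=\operatorname{avg}_I\P_I(H_I)\le|\Theta|R/m+\sqrt{\kappa^mm/q}.
\]
Summing over $j$ proves both claims.
\end{proof}

\noindent\textbf{Part (a).}
Apply Lemma~\ref{lem:blocks}(b) to an $n$-round policy, with $q=\lfloor n^{1/K}\rfloor$ and $m=\lceil c\log q\rceil$. For a small constant $c>0$ and all large $n$, the square root is at most $1/(2K)$. Then $R\ge m/(2K|\Theta|)\gtrsim\log n$. Bounded $n$ is covered by the first pull, as in Section~\ref{sec:pf-lower}.

\smallskip\noindent\textbf{Part (b).}
We prove the following by induction on $d$. For each $\varepsilon\in(0,1)$ there is $M\ge1$ such that, whenever $R\ge1$ and $A_{0,k+1}(\theta_0,B\cap G_{\theta_1}\cap\dots\cap G_{\theta_d})=\emptyset$, every obliviously $(R,d+2)$-safe procedure on $B$ satisfies
\[
\P_{\theta_d}\bigl(N([K])>F_{d,k}(MR)\bigr)\le\varepsilon .
\]
The case $d=0$ is Lemma~\ref{lem:blocks}(a) with $q=\lceil k|\Theta|R/\varepsilon\rceil$.

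For $d\ge1$, let $C=B\cap G_{\theta_d}$ and $v=\lfloor4R/\varepsilon\rfloor$. Markov's inequality gives $\P_{\theta_d}(N(C^c)>v)\le\varepsilon/4$. Let $M'$ be the constant for $d-1$ and $\varepsilon/4$. Apply Lemma~\ref{lem:splice} with $\theta=\theta_d$, $\phi=\theta_{d-1}$, $E=[K]$ and
\[
m=\lfloor F_{d-1,k}(M'R)\rfloor+1,\qquad J=\lceil4\kappa^m(v+1)/\varepsilon^2\rceil .
\]
The induction hypothesis applies to $\pi'$ on $C$, so $\P_{\theta_d}(N([K])\ge Jm)\le\varepsilon/4+\varepsilon/4+\varepsilon/2$. By \eqref{eq:F}, $Jm\le F_{d,k}(MR)$ for a suitable $M$. This completes the induction. Taking $B=[K]$, we conclude as in Section~\ref{sec:pf-lower}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pf-upper}
\begin{lemma}\label{lem:monitor}
Fix $k$. There is an integer $\beta$ such that, for each $d$, some constants $r_0$ and $M_d$ have the following properties for all $r\ge r_0$.
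\begin{enumerate}[label=\rm(\alph*)]
\item Under $\theta$, a new uninterrupted run of $\Mon_d(\theta,B)$ completes all $w_d$ ticks with probability at least $1/2$.
\item From any state of a run, if the regime equals a fixed $\phi$ from then on, the expected number of further misses in that run is at most $M_dr$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Level $0$, part (a).} By \eqref{eq:test}, the lifetime $\tau$ of each test satisfies $\E_\theta e^{\eta\tau}\le\Gamma$ for a constant $\Gamma$. A group contains at most $|\Theta|r$ independent tests. It therefore uses $\beta r$ steps with probability at most $\Gamma^{|\Theta|r}e^{-\eta\beta r}$, which is at most $e^{-r}$ for large $\beta$. There are at most $kr^{k-1}$ groups, and $kr^{k-1}e^{-r}\le1/2$ for large $r$.

\textbf{Level $0$, part (b).} Count each tick as part of the execution of check $k$ that precedes it. Then a group makes at most $(\beta+K)r$ pulls. Let $j$ be the largest index in $[k]$ with $\phi\not\equiv_{B_j}\theta$, and let $j=0$ if there is none. Two properties hold.
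\begin{enumerate}[label=(L\arabic*)]
\item Checks $i\ge j+2$ make no misses. Indeed, $\phi\equiv_{B_{j+1}}\theta$, so $B_i\subseteq B_{j+2}\subseteq G_\phi$ by \eqref{eq:level0}.
\item If $j\ge1$, check $j$ contains a test that never dies with probability at least $p$.
\end{enumerate}
If $j=0$, all misses belong to the single group of check $1$. Suppose $j\ge1$. A test that never dies exhausts the budget of its group. So each new execution of check $j$ ends the run with conditional probability at least $p$, and the number $X$ of new executions has $\E X\le1/p$.

A group of a check $i\le j+1$ can begin only at a value of $s$ at which check $j$ is scheduled. The rest of the run visits at most $X+2$ such values, allowing for the current and the final one. Including the group in progress, each of these checks has at most $X+3$ groups left. The expected number of misses is thus at most $k(1/p+3)(\beta+K)r$.

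\textbf{Level $d\ge1$, part (a).} Under $\theta$, a challenge causes a rejection with probability at most $e^{-2\eta w_{d-1}}$. There are at most $|\Theta|w_d$ challenges. The rejection probability is thus at most $|\Theta|e^{-\eta w_{d-1}}$, which is at most $1/2$ for large $r$.

\textbf{Level $d\ge1$, part (b).} All pulls of the run lie in the closed set $C=A_{d,k}(\theta,B)$. If $\phi\equiv_C\theta$, then (C1) holds and there are no misses.

Otherwise, every iteration includes a challenge by $\phi$, unless the run ends first. Generate the tick observations for this challenge in advance. The called monitor does not use them. Hence the event that it would complete all its ticks is independent of the event that the test survives. By part (a) at level $d-1$ and \eqref{eq:test}, both occur with probability at least $p/2$. So the expected number of remaining iterations, including the current one, is at most $1+2/p$.

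By induction, each iteration makes at most $|\Theta|M_{d-1}r+K$ misses in conditional expectation, since interrupting a call can only remove misses. We may take $M_d=(1+2/p)(|\Theta|M_{d-1}+K)$.
\end{proof}

Let $n=\lceil T/L\rceil$. Cut the horizon at every change point and after every $n$-th round. This gives at most $2L$ pieces, each of length at most $n$. Condition on everything up to the start of a piece, including its regime $\phi$. Until the piece ends, the process can be coupled with one in which $\phi$ is held for $n$ rounds. It suffices to bound the misses in the latter process.

There, each new run of $\Mon_d(\phi,[K])$ lasts at least $w_d\ge n$ rounds with probability at least $1/2$. So the expected number of runs meeting the $n$ rounds is at most $1+2|\Theta|$. Each makes at most $M_dr$ misses in conditional expectation. The total over all pieces is at most $2L(1+2|\Theta|)M_dr$.

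Finally, $w_i\ge x$ holds whenever $w_{i-1}\ge\eta^{-1}\log(x+1)$. Applying this $d$ times shows that $w_d\ge n$ once $r^k$ exceeds a constant multiple of $\log^{(d)}(T/L)$. Hence $r\lesssim\rho_{d,k}(T/L)$. \qed

\subsection{Proof of Theorem~\ref{thm:examples}}\label{sec:pf-examples}
Lexicographically larger pairs have strictly smaller rates. So suppose that $A_{d,k}(\theta,[K])\ne\emptyset$ for all $\theta$, and that the hypothesis of Theorem~\ref{thm:obl}(b) holds for the same pair. By Theorems~\ref{thm:obl} and~\ref{thm:upper}, the index is then exactly $(d,k)$, and $\Ro\asymp R^*$ for $d+2\le L\le T$. We verify these two conditions in (a) and (d).

\smallskip\noindent\textbf{Part (a).}
Let $K=d+k$, $\Theta=[K]$ and $G_j=[K]\setminus\{j\}$. Set $\mu_j(a)=0$ if $j\le a\le k$, and $\mu_j(a)=j/K$ otherwise. Then
\begin{equation}\label{eq:pattern}
\text{regimes $i\ne j$ agree on arm $a$ if and only if }\max\{i,j\}\le a\le k .
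\end{equation}
Call an arm or a regime \emph{spare} if its label exceeds $k$. Spare arms and arm~$1$ distinguish all regimes. Every arm distinguishes a spare regime from all other regimes.

By \eqref{eq:pattern} and induction, $A_{0,i}(1,[k])=\{i,\dots,k\}$ for $i\le k+1$. In particular $A_{0,k+1}(1,[k])=\emptyset$. So Theorem~\ref{thm:obl}(b) applies with $\theta_0=1$ and the $d$ spare regimes.

Call $B$ \emph{$h$-rich} if $|B|\ge h+k$ and $B$ contains at least $h$ spare arms. We claim that, for such $B$ and every regime $j$, the set $A_{h,k}(j,B)$ is nonempty and contains all spare arms of $B\setminus\{j\}$. Since $[K]$ is $d$-rich, this gives the other condition.

Let $h=0$. The claim is trivial for $k=1$, so let $k\ge2$, which makes $B\setminus\{j\}$ nonempty. If $B\setminus\{j\}$ distinguishes $j$ from all other regimes, then $A_{0,k}(j,B)=B\setminus\{j\}$. This applies if $j$ is spare, if $B\setminus\{j\}$ contains a spare arm, or if it contains arm~$1$. The only remaining case is $B=[k]$ and $j=1$, where $A_{0,k}(1,[k])=\{k\}$.

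Let $h\ge1$. The set $C=B\setminus\{j\}$ is $(h-1)$-rich, and it suffices to show that it is $(h,k)$-closed at $j$. Regime $j$ satisfies (C1). For $i\ne j$, the set $A_{h-1,k}(i,C)$ is nonempty by induction. If $i$ or $j$ is spare, any of its arms gives (C2). Otherwise, a spare arm of $B$ lies in $C\setminus\{i\}$, hence in $A_{h-1,k}(i,C)$, and gives (C2).

\smallskip\noindent\textbf{Parts (b) and (c).}
For threshold satisficing, $\phi\equiv_C\theta$ implies $C\cap G_\phi=C\cap G_\theta$. So $A_{0,i}(\theta,B)=B\cap G_\theta$ for all $i\ge2$. It follows that $A_{0,2}=A_{1,1}$, and then that $A_{d,2}=A_{d+1,1}$ for all $d$. Thus the index has $k=1$. It has $d\ge1$ because every $G_\theta$ is nonempty.

For dynamic regret, the arms of $C=A_{0,2}(\theta,B)\subseteq G_\theta$ have a common mean under $\theta$, and hence under each $\phi\equiv_C\theta$. Under such a $\phi$, either all or none of them are optimal. So $A_{0,3}(\theta,B)$ is $C$ or $\emptyset$, and the recursion \eqref{eq:level0} has stabilized in either case. Thus $A_{d,3}=A_{d+1,1}$, and the index has $k\le2$. The index $(0,1)$ is excluded because $A_{0,2}(\theta,[K])=G_\theta\ne\emptyset$.

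For existence, set $\mu_j(j)=S-\Delta$ and $\mu_j(a)=S+j\Delta$ for $a\ne j$, with $\Delta>0$. Under either criterion, $G_j=[K]\setminus\{j\}$ and \eqref{eq:pattern} holds with $k=1$. Changing $\mu_2(2)$ to $S+\Delta$ gives \eqref{eq:pattern} with $k=2$ and preserves the optimal arms. The argument of part (a) uses nothing else.

\smallskip\noindent\textbf{Part (d).}
Theorem~\ref{thm:obl}(b) applies with $k=1$ to $d+1$ regimes with no common satisficing arm. For the other condition, we claim that $A_{h,1}(\theta,B)\ne\emptyset$ for all $\theta$ whenever every collection of at most $h$ regimes has a common satisficing arm in $B$. For $h=0$, this says that $B\neq\emptyset$. For $h\ge1$, the nonempty set $C=B\cap G_\theta$ satisfies the hypothesis for $h-1$. Then every $\phi\ne\theta$ satisfies (C2), and $\theta$ satisfies (C1), so $C$ is closed. Take $h=d$ and $B=[K]$. \qed

\subsection{Proof of Theorem~\ref{thm:rank}}
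Let $k=\lceil K/b\rceil$ and $u=\lceil\Delta^{-2}\rceil$. Given an ordering of the arms, cut it into consecutive layers $\Lambda_1,\dots,\Lambda_k$, the first $k-1$ of which have $b$ arms.

\smallskip\noindent\textbf{Upper Bound.}
For each ordering, use the level-$0$ part of Algorithm~\ref{alg} with the following checks and ticks. A tick pulls one arm of $\Lambda_k$ a total of $u$ times, and check $k$ is empty. For $j<k$, check $j$ runs one test for each pair $(a,a')\in\Lambda_j\times\Lambda_{j+1}$. A step of this test pulls both arms $u$ times and has score $(\widehat\mu(a)-\widehat\mu(a'))/\Delta-1/2$, computed from these new samples.

Scores are Gaussian with variance at most $2$. Their mean is at most $-1/2$ if $\mu(a)\le\mu(a')$, and at least $1/2$ if $\mu(a)\ge\mu(a')+\Delta$. The two bounds in \eqref{eq:test} hold in these respective cases, with universal constants.

If $\mu$ is nondecreasing along the ordering, all tests are of the first type. So the proof of Lemma~\ref{lem:monitor}(a) applies, with at most $K^2$ tests per check.

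Now take any ordering and any $\mu$. Let $\Lambda_{j+1}$ be the last layer containing one of the worst $b$ arms, say $a'$. Checks $i\ge j+2$ use only later layers, which gives (L1). If $j\ge1$, the set $\Lambda_j\cup\{a'\}$ has $b+1$ arms, so some $a\in\Lambda_j$ is satisficing. Then $\mu(a)\ge\mu(a')+\Delta$, which gives (L2). The proof of Lemma~\ref{lem:monitor}(b) now bounds the expected remaining misses of a run by a constant multiple of $ur$.

Cycle through the $K!$ orderings, taking the least $r\ge r_0$ with $ur^k\ge\lceil T/L\rceil$. As in Section~\ref{sec:pf-upper}, the regret is $\lesssim Lur\lesssim L\Delta^{-2}(\Delta^2T/L)^{1/k}$.

\smallskip\noindent\textbf{Lower Bound.}
Use the ordering $1,\dots,K$, and put $U_j=\Lambda_1\cup\dots\cup\Lambda_j$, with $U_0=\emptyset$. For $0\le j<k$, define
\[
\mu^j(a)=a\Delta+K\Delta\,\mathbf 1\{a\in U_j\}.
\]
These are admissible regimes, and every arm of $\Lambda_{j+1}$ is among the worst $b$ under $\mu^j$.

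Consider an obliviously $(R,2)$-safe policy with horizon $n\ge T/L\ge ku+1$. Let $q=\lfloor(n/(ku+1))^{1/k}\rfloor\ge1$. Divide the first $(ku+1)q^k$ rounds into nested blocks, those of depth $j$ having length $(ku+1)q^{k-j}$. Let $\varepsilon_j$ be the probability under $\mu^0$ that a uniformly random block of depth $j$ contains more than $ju$ pulls of $U_j$. Then $\varepsilon_0=0$ and $\varepsilon_k=1$.

Fix a block of depth $j<k$. Let $Y$ count its pulls of $\Lambda_{j+1}$ that precede its $(ju+1)$-th pull of $U_j$. If the regime switches from $\mu^0$ to $\mu^j$ at the start of the block, then $\E Y\le R$. The value of $Y$ is determined after at most $ju$ observations with a changed law, and each has a likelihood ratio with second moment $e^{K^2\Delta^2}$. Since $juK^2\Delta^2\le2K^3$, Markov's inequality and \eqref{eq:com} give
\[
\P_{\mu^0}(Y>y)\le\sqrt{e^{2K^3}R/y}\qquad\text{for all }y>0 .
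\]
If the block has at most $ju$ pulls of $U_j$ and $Y\le y$, then at most $y/u$ of its children have more than $(j+1)u$ pulls of $U_{j+1}$. Therefore
\[
\varepsilon_{j+1}\le\varepsilon_j+\sqrt{e^{2K^3}R/y}+\frac{y}{uq}.
\]
Taking $y=uq/(2k)$ and summing over $j$ gives $R\ge e^{-2K^3}uq/(8k^3)\gtrsim\Delta^{-2}(\Delta^2n)^{1/k}$. Concatenating $\lfloor L/2\rfloor$ blocks completes the proof. \qed

\section{Conclusion}
In a finite satisficing problem with noisy feedback, the cost of a change is either zero or of order $(\log^{(d)}(T/L))^{1/k}$, once $L\ge d+2$. The integer $d$ counts how many nested changes the learner can confirm on arms it can afford to pull. The integer $k$ counts how many layers of arms can certify one another against hidden changes at the innermost level. The logarithmic cost found by \citet{zzx} is the case $(d,k)=(1,1)$.

Three questions remain. Below the logarithmic rate, we have matched the oblivious and history-dependent models only under the hypothesis of Theorem~\ref{thm:obl}(b), and they may differ otherwise. We have not optimized the dependence of the constants on the problem. Finally, our policy uses $L$. Tuning it to $w_d\ge T$ removes this need and, by the same proof, gives regret $\lesssim L\,\rho_{d,k}(T)$. That is optimal when $d\ge1$ and $d+2\le L\le T^{1-c}$ for a fixed $c>0$, but it loses a factor $L^{1/k}$ when $d=0$.

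\end{document}
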